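# Stabilization of Bosonic Systems by Polynomial Couplings: an Exact Criterion and a One-Qubit Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which subspaces of the Hilbert space of finitely many bosonic modes can be made stationary and globally attractive by a time-invariant quantum controller whose couplings are polynomial in the positions and momenta of the modes. We assume that the closed loop is well posed on Schwartz vectors and that there is no uncontrolled noise. A nonzero closed subspace is then stabilizable if and only if it is the space of square-integrable solutions of a linear differential equation with polynomial coefficients. No truncation, ellipticity, spectral gap or energy bound is needed, and one qubit or one additional mode always suffices as the controller. For finite-level controllers, we obtain a corresponding criterion for density operators of finite rank. Finally, we exhibit a Schwartz state that can be stabilized with one qubit, but by no well-posed polynomial master equation on the mode alone.

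## 1. Introduction

Lyapunov's method certifies that a given system is stable. The design problem behind it is to decide which equilibria can be made stable by feedback. For classical nonlinear systems, two landmarks are the criterion of Artstein (1983) and the obstruction of Brockett (1983).

In coherent feedback and reservoir engineering, a quantum plant is driven to its target by a fixed interaction with a dissipative controller (Poyatos et al., 1996; Leghtas et al., 2015). The design problem is understood in two settings. In finite dimension, every pure state can be made globally attractive by a master equation on the plant alone (Kraus et al., 2008; Ticozzi and Viola, 2009). For bosonic modes, every pure Gaussian state can be stabilized by a quadratic Hamiltonian and linear couplings (Koga and Yamamoto, 2012).

With the aim of taking coherent control beyond the linear case, Emzir et al. (2020) proposed a Lyapunov criterion and an invariance principle for non-faithful invariant density operators. Their nonlinear example is the cat code, which is the kernel of $a^2-\alpha^2$. Convergence to such codes has been proved for multi-photon damping (Azouit et al., 2016) and for coupling to a damped buffer mode (Robin et al., 2024). These proofs use the particular form of the couplings to exclude escape to infinite energy.

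That difficulty has no general topological remedy. Emzir et al. (2020) appeal to weak compactness of the set of density operators, but this holds only in finite dimension: the number states have no weakly convergent subsequence. The difficulty also appears in Kuo et al. (2026, Section 6.4), where a polynomial scheme for preparing one photon is shown to converge under a finite cutoff, while its untruncated behavior is left open.

In this article, we solve the design problem for well-posed closed loops that are polynomial in the plant variables. We show that a subspace can be stabilized exactly when it is the square-integrable kernel of a polynomial operator. The condition is necessary for controllers of any dimension. Conversely, every nonzero kernel can be stabilized by one qubit or by one additional mode. It can also be stabilized through a purely Hamiltonian interaction with a finite-level atom that undergoes spontaneous emission. We then extend the criterion to mixed states of finite rank, for finite-level controllers.

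The criterion has consequences with no finite-dimensional counterpart. Cubic phase states can be stabilized, whereas an individual Schrödinger cat state and a finite-energy grid code cannot. We also show that some stabilizable states require a controller of dimension at least two. Throughout, the whole closed loop is at the designer's disposal, stabilization is exact, and no convergence rate is claimed.

Our controllers test the plant and restart it when the test fails. This idea is familiar in finite dimension (Verstraete et al., 2009; Cubitt, 2023), as is the use of a single auxiliary qubit (Lloyd and Viola, 2001). We also borrow photon-number-selective driving (Heeres et al., 2015). The new step is to make the restart succeed with a probability bounded below over all states, however energetic. A zero–one argument, of the kind used for absorption probabilities, then replaces compactness; see Carbone and Girotti (2021) for quantum absorption operators.

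### 1.1 Notation

The plant space is $\mathscr H=L^2(\mathbb R^m)$, with annihilation operators $a_j$, number operator $N=\sum_j a_j^\dagger a_j$ and Schwartz space $\mathscr S$. Inner products are linear in the second argument. The symbol $\dagger$ denotes the formal adjoint, and $*$ the Hilbert space adjoint.

A *polynomial operator* is a polynomial in the $a_j$ and $a_j^\dagger$, or equivalently a differential operator with polynomial coefficients. For such an operator, or a matrix of them, we write
$$\ker A=\{\psi\in L^2: A\psi=0\text{ as a distribution}\}.$$
The space $\mathscr H^s$ has norm $\|(N+1)^sf\|$. A polynomial operator of degree $d$ maps $\mathscr H^s$ boundedly into $\mathscr H^{s-d/2}$, and $\bigcap_s\mathscr H^s=\mathscr S$. The projection onto a closed subspace $\mathscr C$ is $P_{\mathscr C}$. Positive constants $c,C$ may change from line to line.

## 2. Quantum Dynamical Semigroups

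In this section, we specify the closed loops and the notion of stabilization used later.

**Definition 1.** Let $\mathscr K$ be a separable Hilbert space, the controller space, with a dense subspace $\mathscr D$. A *polynomial closed loop* consists of a symmetric Hamiltonian $H$ and finitely many couplings $L_k$, defined on the algebraic tensor product $\mathscr S\otimes\mathscr D$. Each is a finite sum of terms $X\otimes c$, where $X$ is a polynomial operator and $c,c^\dagger$ map $\mathscr D$ into itself. The closed loop is *static* if $\mathscr K=\mathbb C$.

Let $G$ be the closure of $-iH-\frac12\sum_kL_k^\dagger L_k$. The couplings extend by continuity to its domain $D(G)$, where
$$\langle h,Gf\rangle+\langle Gh,f\rangle+\sum_k\langle L_kh,L_kf\rangle=0.\tag{1}$$

Suppose that $G$ generates a contraction semigroup. We recall the construction of the minimal semigroup (Davies, 1977; Fagnola, 1999, Chapter 3). The formula
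$$j_s(|f\rangle\langle h|)=\sum_k|L_ke^{sG}f\rangle\langle L_ke^{sG}h|,\qquad f,h\in D(G),$$
extends to a bounded positive map from the trace class into the integrable trace-class-valued functions of $s>0$. Put
$$S_t^{(0)}x=e^{tG}xe^{tG^*},\qquad S_t^{(n+1)}x=\int_0^tS^{(n)}_{t-s}(j_sx)\,ds,\qquad S_t=\sum_{n\ge0}S_t^{(n)}.\tag{2}$$
Then $S_t$ is a strongly continuous semigroup of completely positive trace-norm contractions. For $f,h\in D(G)$, its generator maps $|f\rangle\langle h|$ to
$$|Gf\rangle\langle h|+|f\rangle\langle Gh|+\sum_k|L_kf\rangle\langle L_kh|.$$
With $R_\lambda=\int_0^\infty e^{-\lambda t}S^{(0)}_t\,dt$ and $\Phi_\lambda=\int_0^\infty e^{-\lambda s}j_s\,ds$, we have
$$\int_0^\infty e^{-\lambda t}S_t\,dt=\sum_{n\ge0}R_\lambda\Phi_\lambda^n,\qquad\lambda>0.\tag{3}$$
The semigroup preserves the trace if and only if $\Phi_\lambda^n\to0$ strongly for every $\lambda>0$.

**Definition 2.** A polynomial closed loop is *well posed* if $G$ generates a contraction semigroup and $S_t$ preserves the trace. A well-posed closed loop *stabilizes* a nonzero closed subspace $\mathscr C\subseteq\mathscr H$ if:

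1. there is a controller density operator $\tau$ such that $\rho\otimes\tau$ is invariant for every density operator $\rho$ supported in $\mathscr C$;
2. $\operatorname{tr}\big((P_{\mathscr C}\otimes1)S_t\sigma\big)\to1$ for every density operator $\sigma$ on $\mathscr H\otimes\mathscr K$.

It *strictly stabilizes* $\mathscr C$ if, for some controller vector $|0\rangle$, the invariant density operators are exactly those supported in $\mathscr C\otimes|0\rangle$, and every trajectory converges in trace norm to one of them.

Well-posedness means that $H$ and the $L_k$ determine the dynamics without additional boundary conditions. Since $S_t$ is contractive, strict stabilization implies global asymptotic stability of the set of invariant density operators in the sense of Emzir et al. (2020).

We will need two elementary facts. The first is standard.

**Lemma 3.** *Let $\mathscr M$ be the support of an invariant density operator $\sigma$. Then $e^{tG}\mathscr M\subseteq\mathscr M$. Moreover, $G$ and the $L_k$ map the dense subspace $\mathscr M\cap D(G)$ of $\mathscr M$ into $\mathscr M$.*

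*Proof.* If $h\in\mathscr M$ is a finite combination of eigenvectors of $\sigma$, then $|h\rangle\langle h|\le C\sigma$. Hence $S_t(|h\rangle\langle h|)$ is supported in $\mathscr M$, and this extends to all $h\in\mathscr M$ by continuity. Since $S_t\ge S_t^{(0)}$, we get $e^{tG}\mathscr M\subseteq\mathscr M$, which gives the assertions about $G$.

For $h\in\mathscr M\cap D(G)$ and $f\perp\mathscr M$, differentiate $\langle f,S_t(|h\rangle\langle h|)f\rangle=0$ at $t=0$. This gives $\sum_k|\langle f,L_kh\rangle|^2=0$. ∎

**Lemma 4.** *The common kernel in $\mathscr H\otimes\mathbb C^r$ of finitely many rows $A_k$ of polynomial operators is the kernel of a single $r\times r$ matrix of polynomial operators.*

*Proof.* Let $d$ bound the degrees. The operators $(N+d+1)^{-d/2}A_k$ are bounded. Therefore
$$V=\sum_kA_k^\dagger(N+d+1)^{-d}A_k$$
is bounded and nonnegative, and its kernel is the common kernel. A monomial $X$ that raises the photon number by $\nu$ satisfies $XF(N)=F(N-\nu)X$. Hence $\prod_{|\nu|\le d}(N+d+1+\nu)^d\,V$ is polynomial. The prefactor is injective on tempered distributions, so the kernel is unchanged. ∎

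## 3. Stabilization of Quantum Systems I: A Necessary Condition

In this section, we show that a closed loop cannot separate its target from other square-integrable solutions of the same equations. The reason is that every such solution gives a conserved coherence.

**Lemma 5.** *Let $\mathscr M$ be the support of an invariant density operator of a well-posed polynomial closed loop. Let $T=TP_{\mathscr M}$ be bounded, and suppose that*
$$\langle Th,Gf\rangle+\langle TGh,f\rangle+\sum_k\langle TL_kh,L_kf\rangle=0\tag{4}$$
*for all $h\in\mathscr M\cap D(G)$ and $f\in\mathscr S\otimes\mathscr D$. Then $\operatorname{tr}(T^*S_tx)=\operatorname{tr}(T^*x)$ for all $t\ge0$ and every trace-class operator $x=xP_{\mathscr M}$.*

*Proof.* By continuity, (4) holds for all $f\in D(G)$. Integrating the derivative of $e^{-\lambda s}\langle Te^{sG}h,e^{sG}f\rangle$ gives
$$\operatorname{tr}(T^*x)=\lambda\operatorname{tr}(T^*R_\lambda x)+\operatorname{tr}(T^*\Phi_\lambda x)$$
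for $x=|f\rangle\langle h|$. By density, this holds whenever $x=xP_{\mathscr M}$. By Lemma 3, $\Phi_\lambda$ preserves that class, so the identity can be iterated. Since $\Phi_\lambda^nx\to0$, equation (3) yields
$$\operatorname{tr}(T^*x)=\lambda\int_0^\infty e^{-\lambda t}\operatorname{tr}(T^*S_tx)\,dt\qquad(\lambda>0).$$
The claim follows from uniqueness of Laplace transforms. ∎

**Proposition 6.** *If a well-posed polynomial closed loop stabilizes $\mathscr C$, then $\mathscr C=\ker A$ for some polynomial operator $A$.*

*Proof.* Let $\mathscr K_0$ be the support of $\tau$. Lemma 3 applies to $\psi\otimes\mathscr K_0$ for every nonzero $\psi\in\mathscr C$.

A linear map sending each $\psi\in\mathscr C$ into $\psi\otimes\mathscr K_0$ has the form $\psi\mapsto\psi\otimes w$ with $w$ fixed, as one sees by applying it to $\psi_1$, $\psi_2$ and $\psi_1+\psi_2$. Hence $e^{tG}$ acts on $\mathscr C\otimes\mathscr K_0$ as $1\otimes e^{tg}$ for some generator $g$. For the same reason, there are operators $l_k$ such that
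$$G(\psi\otimes u)=\psi\otimes gu,\qquad L_k(\psi\otimes u)=\psi\otimes l_ku,\qquad\psi\in\mathscr C,\ u\in D(g).$$

For $u\in D(g)$ and $v\in\mathscr D$, define $Y_{u,v}$ by
$$\langle\varphi,Y_{u,v}f\rangle=\langle\varphi\otimes u,G(f\otimes v)\rangle+\langle\varphi\otimes gu,f\otimes v\rangle+\sum_k\langle\varphi\otimes l_ku,L_k(f\otimes v)\rangle,\tag{5}$$
where $\varphi\in\mathscr H$ and $f\in\mathscr S$. Each $Y_{u,v}$ is a linear combination of the identity and the plant factors occurring in $G$ and the $L_k$. These operators therefore span a finite-dimensional space of polynomial operators. Put $\mathscr N=\bigcap_{u,v}\ker Y_{u,v}^\dagger$. By (1), $\mathscr C\subseteq\mathscr N$.

Suppose that $\varphi\in\mathscr N$ is a unit vector orthogonal to $\mathscr C$. Fix unit vectors $\psi\in\mathscr C$ and $u\in\mathscr K_0$. By (5), Lemma 5 applies with
$$\mathscr M=\psi\otimes\mathscr K_0,\qquad T=|\varphi\rangle\langle\psi|\otimes P_{\mathscr K_0},\qquad x=|\varphi\otimes u\rangle\langle\psi\otimes u|.$$
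It gives $\operatorname{tr}(T^*S_tx)=1$ for all $t$.

On the other hand, $T^*=T^*Q$ with $Q=(1-P_{\mathscr C})\otimes1$. Every density operator $\sigma$ satisfies
$$\|QS_t\sigma\|_1\le(\operatorname{tr}QS_t\sigma)^{1/2}\to0.$$
Since $x$ is a linear combination of density operators, this is a contradiction. Thus $\mathscr C=\mathscr N$, and Lemma 4 completes the proof. ∎

## 4. Stabilization of Quantum Systems II: Two Coherent Controllers

We now prove the converse. Write $\Phi=\Phi_0$ for the map that gives the state just after the first jump, and $\Phi^*$ for its dual. The operators $\Phi^{*n}(1)$ decrease to an operator $W$ satisfying $\Phi^*(W)=W$. The number $\operatorname{tr}(W\sigma)$ is the probability of infinitely many jumps.

**Lemma 7.** *Suppose that $G$ generates a contraction semigroup that converges strongly to an orthogonal projection $P$. Then every density operator $\sigma$ satisfies*
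$$\operatorname{tr}(W\sigma)\le1-\operatorname{tr}(PS_t\sigma),\qquad t\ge0.\tag{6}$$
*If $\|W\|<1$, then $S_t$ preserves the trace, its invariant density operators are those supported in $\operatorname{ran}P$, and every trajectory converges in trace norm to one of them.*

*Proof.* By (1), $\Phi^*(1)=1-P$. Therefore
$$\sum_{n\ge0}\operatorname{tr}(P\Phi^n\sigma)=1-\operatorname{tr}(W\sigma).$$
Since $Pe^{tG}=P$, induction in (2) gives $\operatorname{tr}(PS^{(n)}_t\sigma)\le\operatorname{tr}(P\Phi^n\sigma)$. This proves (6). Induction and dominated convergence also give $S_t^{(n)}\sigma\to P\Phi^n(\sigma)P$ in trace norm.

Next, $W=\Phi^{*n}(W)\le\|W\|\Phi^{*n}(1)$ for all $n$, so $W\le\|W\|W$. If $\|W\|<1$, then $W=0$. In that case $0\le\Phi_\lambda^n\sigma\le\Phi^n\sigma\to0$, so the trace is preserved. The limits of the positive terms in (2) have total trace one, and hence
$$S_t\sigma\to\sum_{n\ge0}P\Phi^n(\sigma)P$$
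in trace norm. This limit is invariant and supported in $\operatorname{ran}P$. It equals $\sigma$ if $\sigma$ is supported there. ∎

The next lemma verifies the hypothesis on $G$ without any ellipticity assumption on the Hamiltonian. It concerns finitely many modes together with a finite-level system. Here $N$ and $\mathscr S$ refer to all the modes.

**Lemma 8.** *Let $Q_0+Q_1=1$ be projections that are diagonal in the number basis. Let $H$ be a symmetric matrix of polynomial operators of degree at most $D$, with $Q_0HQ_0=0$. Let $Z$ be polynomial and diagonal in the number basis, with $ZQ_0=0$ and $\operatorname{Re}Z\ge\frac12Q_1$. Assume one of the following:*

1. *$|Z|\ge c(N+1)^KQ_1$ for some $K>D$;*
2. *$Z=\frac12Q_1$, $Q_1HQ_1=0$, and $H$ is essentially self-adjoint on $\mathscr S$.*

*Then the closure $G$ of $-iH-Z$ on $\mathscr S$ generates a contraction semigroup. This semigroup converges strongly to the projection onto $\operatorname{ran}Q_0\cap\ker H$.*

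*Proof.* Write $u=Q_0f$ and $v=Q_1f$. In case 2, generation follows by bounded perturbation.

In case 1, $G$ is dissipative, so it suffices to show that $G^*f=f$ implies $f=0$. The equation reads
$$u=iQ_0Hv,\qquad(1+Z^\dagger)v=iQ_1Hf.$$
If $f\in\mathscr H^s$, it gives first $v\in\mathscr H^{s+K-D/2}$ and then $u\in\mathscr H^{s+K-D}$. Iterating, we get $f\in\mathscr S$. Thus $\|f\|^2=\operatorname{Re}\langle Gf,f\rangle\le0$.

We next show that no point $iy$ with real $y\ne0$ belongs to the spectrum of $G$. Such a point would lie on the boundary of the spectrum. There would then be unit vectors $f_n\in\mathscr S$ with $(G-iy)f_n\to0$. Taking real parts gives $v_n\to0$, and the two components give
$$Q_0Hv_n+yu_n\to0,\qquad(Z+iy)v_n+iQ_1Hf_n\to0.$$

In case 1, the second relation bounds $v_n$ in $\mathscr H^{K-D/2}$. By interpolation, $v_n\to0$ in $\mathscr H^{D/2}$, and the first relation gives $u_n\to0$. In case 2, we have $Hu_n\to0$, and so $y\|u_n\|^2=-\langle Hu_n,v_n\rangle+o(1)\to0$. Both conclusions contradict $\|f_n\|=1$.

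For a contraction semigroup, $\ker G=\ker G^*$, and this subspace is reducing. Its elements satisfy $v=0$ by dissipativity, and then $Hu=0$. Conversely, every element of $\operatorname{ran}Q_0\cap\ker H$ lies in $\ker G^*$.

Finally, we use the theorem of Arendt and Batty (1988) and Lyubich and Vũ (1988). It states that a bounded strongly continuous semigroup tends strongly to zero if its generator has countable imaginary spectrum and the adjoint generator has no imaginary eigenvalue. Applying it on $(\ker G)^\perp$ completes the proof. ∎

We can now construct the first controller. A finite-level factor is included in the plant for later use with mixed states.

**Proposition 9.** *Let $A$ be an $r\times r$ matrix of polynomial operators with $\mathscr C=\ker A\ne0$ in $\mathscr H\otimes\mathbb C^r$. Then a well-posed polynomial closed loop with a one-qubit controller strictly stabilizes $\mathscr C$. The qubit can be replaced by one mode, with all operators polynomial in that mode too.*

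*Proof.* Let $d$ bound the degree of $A$, let $K=d+3$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb C^r$. Coherent states span a dense subspace, and conjugation by a displacement preserves polynomial operators and their degrees. After a displacement and a relabeling, we may therefore assume that
$$\theta=\|P_{\mathscr C}\Omega\|^2>0,\qquad\Omega=|\mathrm{vac}\rangle\otimes e_1.$$

Let $b$ be the annihilation operator of the controller mode, or $b=|0\rangle\langle1|$ for a qubit. Choose
$$H=\varepsilon(A\otimes b^\dagger+A^\dagger\otimes b)$$
and the couplings
$$b,\qquad b^\dagger b^K,\qquad X\otimes b^\dagger b\quad\text{for }X\in\{a_j,\ a_j^K,\ |e_1\rangle\langle e_i|\}.\tag{7}$$
Here $j$ and $i$ take all their values. Case 1 of Lemma 8 applies with $Q_0=1\otimes|0\rangle\langle0|$, $Z=\frac12\sum_kL_k^\dagger L_k$ and $D=d+1$. Thus $e^{tG}\to P=P_{\mathscr C}\otimes|0\rangle\langle0|$ for every $\varepsilon>0$. By Lemma 7, it remains to prove that $\|W\|<1$ for small $\varepsilon$.

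*Step 1: uniform cooling.* Let $\rho_s$ be a plant trajectory under the couplings $X$ alone, starting with bounded photon number. The occupation numbers follow a death chain. At total photon number $l\ge1$ its jump rate is at least $cl^K$, and every jump lowers $l$. Hence $F(s)=\operatorname{tr}(N^{d+1}\rho_s)$ is nonincreasing and
$$\int_0^\infty F(s)\,ds\le C\sum_{l\ge1}l^{d+1-K}\le C.\tag{8}$$
The finite-level factor is reset at rate one, so $\langle\Omega,\rho_s\Omega\rangle\ge1-C/s-e^{-s}$. There is consequently a time $s_0$, independent of the initial state, such that
$$\operatorname{tr}(P_{\mathscr C}\rho_s)\ge\theta/2\qquad(s\ge s_0).\tag{9}$$

*Step 2: the closed loop with $\varepsilon=0$.* Let $\xi_t$ be its trajectory from a state that has bounded total photon number and is supported in $\operatorname{ran}Q_1$. This trajectory stays in a finite-dimensional space.

Its diagonal blocks in the controller number basis evolve as follows. The controller occupation $n_t$ is a death chain whose rate at $n\ge1$ is at least $cn^K$. Conditionally on this chain, the plant has evolved as in Step 1 for the time $s(t)=\int_0^tn_q^2\,dq$. The chain can reach $0$ only from $1$, and its holding time $\zeta$ at $1$ is exponential with mean one.

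The expected time to reach $1$ is uniformly bounded. Choose $t_0$ so that this time is at most $t_0$ with probability at least $1/2$, and put $t_*=t_0+s_0+1$. Restricting further to the event $s_0\le\zeta\le s_0+1$ and using (9), we obtain
$$\operatorname{tr}(P\xi_{t_*})\ge2p,\qquad p=\tfrac{\theta}{8}\big(e^{-s_0}-e^{-s_0-1}\big).$$

Moreover, $s(t)\ge\min(t,\zeta)$. Conditionally on $n_0$, (8) therefore gives $\mathbb EF(s(t))\le F(t)+C$. As in (8), we also have $\int_0^\infty\mathbb E\,n_t^{d+1}\,dt\le C$. Thus
$$\int_0^{t_*}\operatorname{tr}\big((N+b^\dagger b+1)^{d+1}\xi_t\big)\,dt\le C,$$
uniformly in $\xi_0$.

*Step 3: perturbation.* The trajectory $\xi_t$ lies in the domain of the generator of $S_t$. Duhamel's formula gives
$$\|S_{t_*}\xi_0-\xi_{t_*}\|_1\le\int_0^{t_*}\|[H,\xi_t]\|_1\,dt\le2\int_0^{t_*}(\operatorname{tr}H^2\xi_t)^{1/2}\,dt\le C\varepsilon.$$
For small $\varepsilon$ we get $\operatorname{tr}(PS_{t_*}\xi_0)\ge p$. By density and (6), $\operatorname{tr}(W\sigma)\le1-p$ for every density operator $\sigma$ supported in $\operatorname{ran}Q_1$.

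All couplings in (7) other than $b$ have range in $\operatorname{ran}Q_1$. Their total rate is at least $(b^\dagger b)^2\ge b^\dagger b$. For any $\sigma$, they therefore contribute at least half of the trace of $\Phi\sigma$. It follows that
$$\operatorname{tr}(W\sigma)=\operatorname{tr}(W\Phi\sigma)\le1-p/2.\qquad∎$$

The second controller interacts with the plant only through a Hamiltonian.

**Proposition 10.** *Let $\mathscr C=\bigcap_{k=1}^q\ker A_k\ne0$, where the $A_k$ are polynomial operators. Then $\mathscr C$ is strictly stabilized by a well-posed polynomial closed loop whose controller has $q+m+3$ levels and whose couplings act on the controller alone.*

*Proof.* Let $d$ bound the degrees. As before, assume that $\theta=\|P_{\mathscr C}|\mathrm{vac}\rangle\|^2>0$. Use two stable levels $|0\rangle,|1\rangle$ and excited levels $|t_k\rangle$, $|c_j\rangle$, $|z\rangle$. The couplings are
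$$|1\rangle\langle t_k|,\qquad|1\rangle\langle c_j|,\qquad|0\rangle\langle z|.$$
The Hamiltonian is the sum of
$$H_{\rm test}=\sum_k\big(A_k\otimes|t_k\rangle\langle0|+\text{h.c.}\big)+(N+1)^{d+1}\otimes\sum_k|t_k\rangle\langle t_k|\tag{10}$$
and
$$H_{\rm cool}=\sum_j\big(a_j\otimes|c_j\rangle\langle1|+\text{h.c.}\big)+\varepsilon\big(|z\rangle\langle1|+\text{h.c.}\big)+N\otimes|z\rangle\langle z|,$$
where $0<\varepsilon\le1/2$.

The operator $G$ splits into a test block and a cooling block. Case 1 of Lemma 8 applies to the test block, with $Z=(\frac12+i(N+1)^{d+1})Q_1$.

The cooling block conserves $N+\sum_j|c_j\rangle\langle c_j|$, so it is a direct sum of finite dissipative matrices. An eigenvector with imaginary eigenvalue would be supported on level $|1\rangle$, which is impossible because $\varepsilon\ne0$. Hence $G$ generates a contraction semigroup, and $e^{tG}\to P_{\mathscr C}\otimes|0\rangle\langle0|$ strongly.

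Start from a unit vector $f\otimes|1\rangle$ with $Nf=nf$ and $n\ge1$. Until the next jump, the state lies in the span of
$$f\otimes|1\rangle,\qquad n^{-1/2}\sum_ja_jf\otimes|c_j\rangle,\qquad f\otimes|z\rangle.$$
Its amplitudes start from $(1,0,0)$ and satisfy
$$\dot u=-i\sqrt n\,v-i\varepsilon w,\qquad\dot v=-i\sqrt n\,u-\tfrac12v,\qquad\dot w=-i\varepsilon u-(\tfrac12+in)w.$$
With probability $p_n=\int_0^\infty|w|^2dt$, the controller exits to $|0\rangle$. Otherwise it returns to $|1\rangle$ with one photon fewer in the plant. For $n=0$, exit is certain.

We claim that $p_n\le C\varepsilon^2/n^2$ for $n\ge1$. The Laplace transforms at $s=iy$ satisfy
$$\hat u=\Big(s+\frac n{s+\frac12}+\frac{\varepsilon^2}{s+\frac12+in}\Big)^{-1},\qquad\hat v=\frac{-i\sqrt n\,\hat u}{s+\frac12},\qquad\hat w=\frac{-i\varepsilon\hat u}{s+\frac12+in}.$$
For $|y|\le2\sqrt n$, we have $|s+\frac12+in|\ge cn$, and so $|\hat w|\le C\varepsilon|\hat v|/n$. For $|y|\ge2\sqrt n$, we have $|\hat u|\le2/|y|$, and so
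$$\int_{|y|\ge2\sqrt n}|\hat w|^2dy\le4\varepsilon^2\int_{|y|\ge2}\frac{dy}{y^2\big((y+n)^2+\frac14\big)}\le\frac{C\varepsilon^2}{n^2}.$$
Plancherel's theorem and $\int_0^\infty|v|^2dt\le1$ prove the claim.

The jump maps of the cooling block commute with phase rotations of the plant. The photon number distribution therefore follows the chain just described, also for superpositions. From any state $\sigma$ on level $|1\rangle$, exit occurs after finitely many jumps almost surely. The averaged exit state $\omega\otimes|0\rangle\langle0|$ satisfies
$$\langle\mathrm{vac}|\omega|\mathrm{vac}\rangle\ge1-\sum_{n\ge1}p_n\ge1-C\varepsilon^2.$$
For small $\varepsilon$, this gives $\operatorname{tr}(P_{\mathscr C}\omega)\ge\theta/2$. From $\Phi^*(W)=W$ and (6), we conclude that
$$\operatorname{tr}(W\sigma)=\operatorname{tr}\big(W(\omega\otimes|0\rangle\langle0|)\big)\le1-\theta/2.$$

The next jump from level $|0\rangle$, if there is one, leads to level $|1\rangle$. Every jump leads to one of these two levels. The same bound thus holds for all density operators, and Lemma 7 applies. ∎

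Propositions 6, 9 and 10 together prove our main result.

**Theorem 11.** *For a nonzero closed subspace $\mathscr C\subseteq L^2(\mathbb R^m)$, the following are equivalent.*

1. *Some well-posed polynomial closed loop, with a controller of any dimension, stabilizes $\mathscr C$.*
2. *$\mathscr C=\ker A$ for some polynomial operator $A$.*
3. *A well-posed polynomial closed loop with a one-qubit controller strictly stabilizes $\mathscr C$.*
4. *A well-posed closed loop that is polynomial in the plant and in one controller mode strictly stabilizes $\mathscr C$.*
5. *A well-posed polynomial closed loop with an $(m+4)$-level controller, whose couplings act on the controller alone, strictly stabilizes $\mathscr C$.*

The same arguments settle the problem for mixed states of finite rank.

**Theorem 12.** *Let $\rho=\sum_{i=1}^r\lambda_i|\psi_i\rangle\langle\psi_i|$ be a density operator, with $\lambda_i>0$ and orthonormal $\psi_i$. The following are equivalent.*

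1. *There is a well-posed polynomial closed loop with a finite-dimensional controller, all of whose trajectories converge in trace norm to one density operator with plant marginal $\rho$.*
2. *The tuple $(\psi_1,\dots,\psi_r)$ spans the kernel of a matrix of polynomial operators.*

*In that case $2r$ controller levels suffice. In particular, the property depends only on the support of $\rho$.*

*Proof.* Condition 2 is preserved by invertible constant transformations of the tuple. If it holds, the purification $\sum_i\sqrt{\lambda_i}\,\psi_i\otimes e_i$ spans a kernel. Apply Lemma 4 and Proposition 9, and regard $\mathbb C^r$ as part of the controller.

Conversely, let $\sigma$ be the limit in condition 1. Its support $\mathscr M$ lies in the finite-dimensional space $\operatorname{supp}\rho\otimes\mathscr K$, so $\mathscr M\subseteq D(G)$ by Lemma 3. For $\varphi_1,\dots,\varphi_r\in\mathscr H$, put
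$$T=\Big(\sum_i|\varphi_i\rangle\langle\psi_i|\otimes1\Big)P_{\mathscr M}.$$
Condition (4) is a finite system of linear differential equations with polynomial coefficients for $(\varphi_i)$. By (1), $(\psi_i)$ is a solution.

For any solution, Lemma 5 and $S_tx\to(\operatorname{tr}x)\sigma$ give
$$\operatorname{tr}(T^*x)=\operatorname{tr}(T^*\sigma)\operatorname{tr}x\qquad\text{whenever }x=xP_{\mathscr M}.$$
Hence $T=\gamma P_{\mathscr M}$ for a scalar $\gamma$. Taking the partial trace of $T\sigma=\gamma\sigma$ gives $\varphi_i=\gamma\psi_i$ for all $i$. ∎

**Remark 13.** The order of the nonlinearity can also be tracked. Suppose that the couplings act on the controller alone and that $H$ has degree at most $d$ in the plant. By (5), a stabilized subspace is then a common kernel of operators of degree at most $d$.

Conversely, suppose that the first sum in (10) is essentially self-adjoint on $\mathscr S$. By case 2 of Lemma 8, the detuning term in (10) can be dropped, and the Hamiltonian then has degree at most $\max(d,2)$. For $d\le2$ the supposition always holds, because number states are analytic vectors. Thus Hamiltonians of degree at most two in the plant, with dissipation on the controller only, stabilize exactly the nonzero common kernels of operators of degree at most two.

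## 5. Stabilization of Quantum Systems III: An Obstruction to Static Control

We now ask whether the qubit in Theorem 11 can be removed. The answer is negative, already for a Schwartz state of one mode. Write $\partial=d/dx$, and let $1_+$ be the indicator function of $(0,\infty)$.

**Lemma 14.** *There are a real number $E$ and an even function $\psi\in\mathscr S$ that spans the kernel of*
$$A_0=x\partial^2+\tfrac54\partial-x(x^4-E).$$
*On $(0,\infty)$, the equation $A_0\varphi=0$ also has a solution $\varphi=x^{-1/4}w(x)$, where $w$ is entire, real on $\mathbb R$, and $w(0)=1$. Every polynomial operator that annihilates $\psi$ annihilates $\varphi$ on $(0,\infty)$.*

*Proof.* The only finite singularity of the equation is the regular singular point $0$, with exponents $0$ and $-1/4$. The second exponent gives $\varphi$.

Minimize $\int_0^\infty(|f'|^2+x^4|f|^2)x^{5/4}dx$ subject to $\int_0^\infty|f|^2x^{5/4}dx=1$. The embedding of the form domain is compact, so a minimizer $\psi$ exists. It solves the equation, with $E$ equal to the minimum. Finiteness of the first integral excludes the exponent $-1/4$. Hence $\psi$ extends to an even entire function with $\psi(0)\ne0$.

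By the Liouville–Green asymptotics (Olver, 1974, Chapter 6), there are solutions behaving as $x^{-13/8}e^{\pm x^3/3}$ at $+\infty$. Thus $\psi$ is the decaying solution, and $\psi'/\psi\sim-x|x|$ as $|x|\to\infty$. The equation then gives $\psi\in\mathscr S$.

Every square-integrable solution is a multiple of $\psi$ on each half-line. Since $A_0(1_+\psi)=\frac14\psi(0)\delta_0\ne0$, the two multiples agree. Hence $\ker A_0=\mathbb C\psi$.

Finally, suppose that $X\psi=0$. Divide $X$ on the right by $A_0$, allowing rational coefficients. A nonzero remainder would have order at most one and would make $\psi'/\psi$ rational. This is incompatible with the asymptotics $-x|x|$. The remainder is therefore zero, and $X\varphi=0$. ∎

**Theorem 15.** *The state $\psi$ of Lemma 14 is strictly stabilized by a one-qubit controller, but no well-posed static polynomial closed loop stabilizes it.*

*Proof.* The first assertion follows from Theorem 11. Suppose that a well-posed static closed loop stabilizes $\mathbb C\psi$. In the proof of Proposition 6, $g$ and the $l_k$ are now scalars, with $2\operatorname{Re}g+\sum_k|l_k|^2=0$. Put
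$$Y=G+\bar g+\sum_k\bar l_kL_k,\qquad B=Y^\dagger.$$
That proof gives $\ker B=\mathbb C\psi$. Direct calculation gives
$$B^\dagger\psi=0,\qquad B+B^\dagger=-\sum_k(L_k-l_k)^\dagger(L_k-l_k).$$

By (1), $Y-G$ has relative bound zero with respect to $G$. Both $G$ and $Y$ are dissipative, and so are their convex combinations. Maximal dissipativity is preserved along such a segment when the relative bound is below one (Pazy, 1983, Chapter 3, Theorem 3.2). Hence $Y$ generates a contraction semigroup, with core $\mathscr S$, and its adjoint is dissipative. In other words, the Hermitian form
$$\mathfrak q(f,h)=-\langle f,Bh\rangle-\langle Bf,h\rangle$$
is nonnegative on $\mathscr E=\{f\in L^2:Bf\in L^2\}$. We will contradict the Cauchy–Schwarz inequality for $\mathfrak q$.

Write $\vartheta=x\partial$ and
$$B=x^{-J}\sum_ic_i(x)\vartheta^i,\tag{11}$$
where $J$ is an integer and the polynomials $c_i$ do not all vanish at $0$. If $J\le0$, then $B(1_+\psi)=1_+B\psi=0$, contrary to $\ker B=\mathbb C\psi$. Therefore $J\ge1$.

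By Lemma 14, $B\varphi=B^\dagger\varphi=0$ on $(0,\infty)$. Near $0$, we can thus divide $B^\dagger$ on the right, without remainder, by
$$\vartheta-x\varphi'/\varphi=x\varphi\circ\partial\circ\varphi^{-1}.$$
The coefficient $x\varphi'/\varphi$ is analytic at $0$. Taking adjoints gives
$$\varphi Bf=-(x\varphi Mf)'\tag{12}$$
for small $x>0$. Here $M$ again has the form (11), with the same $J$ and with analytic coefficients $d_i$ that do not all vanish at $0$.

The polynomial $\beta(s)=\sum_id_i(0)s^i$ is nonzero. There is therefore a polynomial $\pi(y)$ with $\beta(J-\frac34+\partial_y)\pi=1$. Put $\eta(x)=x^{J-3/4}\pi(\log x)$. Then
$$x\varphi M\eta=1+x\sum_kw_k(x)(\log x)^k,$$
where the sum is finite and the $w_k$ are analytic at $0$. By (12), $B\eta=O(x^{1/4}|\log x|^C)$ as $x\downarrow0$.

Choose a smooth real function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
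$$\varphi_0=1_+\chi\varphi,\qquad\eta_\delta=1_+\chi(x/\delta)\eta.$$
For noninteger $s$, the distributions $x_+^s$ satisfy $\partial x_+^s=sx_+^{s-1}$ and $x\,x_+^s=x_+^{s+1}$, and these identities can be differentiated in $s$. Applying $B$ to $\varphi_0$ or $\eta_\delta$ therefore creates no term supported at $0$. Both functions belong to $\mathscr E$, and $B\varphi_0$ is supported in $[1,2]$.

For small $\delta$, (12) now gives
$$\mathfrak q(\varphi_0,\eta_\delta)=\int_0^{2\delta}(x\varphi M\eta_\delta)'\,dx=-1.$$
On the other hand, (11) gives $|B\eta_\delta|\le C\delta^{-3/4}|\log\delta|^C$ on $[\delta,2\delta]$. Together with the bound on $B\eta$, this yields
$$\mathfrak q(\eta_\delta,\eta_\delta)\le C\delta^{J-1/2}|\log\delta|^C\to0.$$
This contradicts $1\le\mathfrak q(\varphi_0,\varphi_0)\,\mathfrak q(\eta_\delta,\eta_\delta)$. ∎

## 6. Examples

We illustrate both directions of the criterion. Stabilization is always understood as in Definition 2.

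### 6.1 Polynomial Phase States and Energy Eigenspaces

Let $\psi=pe^q\in L^2(\mathbb R^m)$, where $p\ne0$ and $q$ are complex polynomials. Choose a monomial $x^\nu$ of maximal degree in $p$. A constant multiple $X$ of $\prod_j(\partial_j-\partial_jq)^{\nu_j}$ satisfies $X\psi=e^q$. The equations
$$(\partial_j-\partial_jq)Xf=0\quad(1\le j\le m),\qquad f=pXf$$
then have only the multiples of $\psi$ as solutions. Thus $\psi$ can be stabilized with one qubit. This covers finite superpositions of number states, photon-added Gaussian states and finitely squeezed cubic phase states.

Likewise, let $H_0$ be a polynomial Hamiltonian that is essentially self-adjoint on $\mathscr S$. Each of its eigenspaces equals $\ker(H_0-E)$ and can be stabilized. This includes infinitely degenerate eigenvalues and eigenvalues embedded in the continuous spectrum.

### 6.2 Cat States

The cat code $\ker(a^2-\alpha^2)$ satisfies the criterion. For $\alpha\ne0$, the cat state proportional to $|\alpha\rangle+|-\alpha\rangle$ does not.

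Indeed, a coherent state has a wave function proportional to $e^{-x^2/2+\gamma x}$. Polynomial operators preserve each space $\mathbb C[x]e^{-x^2/2+\gamma x}$, and these spaces are linearly independent for distinct $\gamma$. Any equation satisfied by a finite superposition is therefore satisfied by each coherent component. The same argument applies to tuples. Hence, among density operators supported on the span of finitely many coherent states, only the pure coherent states satisfy the conditions of Theorem 12.

### 6.3 Grid States

Consider a finite-energy grid state (Gottesman et al., 2001),
$$\psi(x)=\sum_{n\in\mathbb Z}e^{-\kappa n^2}e^{-(x-n\ell)^2/(2s^2)},\qquad\kappa,\ell,s>0.$$
The entire function $F=e^{x^2/(2s^2)}\psi$ has the form $\sum_nc_ne^{nhx}$, with $h=\ell/s^2$ and all $c_n\ne0$. It has period $2\pi i/h$.

Suppose that a nonzero polynomial operator annihilates $\psi$. Then $\sum_{j\le J}x^jp_j(\partial)F=0$ for polynomials $p_j$ with $p_J\ne0$. Translating $x$ by arbitrarily many periods gives $p_J(\partial)F=0$. Thus $p_J(nh)=0$ for every $n$, which is impossible. No proper closed subspace containing $\psi$ can therefore be stabilized by a well-posed polynomial closed loop.

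## 7. Conclusion

For well-posed, time-invariant closed loops that are polynomial in a bosonic plant, the stabilizable subspaces are exactly the nonzero square-integrable kernels of polynomial operators. One controller qubit always suffices and is sometimes necessary. For finite-level controllers, an analogous criterion describes the stabilizable density operators of finite rank. Convergence rates, mixed targets of infinite rank and the effect of uncontrolled noise are not settled here.
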